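\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}_{s,m}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\hF}{\hat{\mathbf{F}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
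\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Factor-Augmented Panel Regressions with\\ Unrestricted Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle inequality of Babii, Barbaglia, Ghysels, and Striaukas for the factor-augmented sparse-group LASSO can lose a factor of $N$ when a common shock remains in the errors. We show that their estimator does incur this loss, and we remove it with a nuclear norm penalty. The new estimator solves a convex problem, and its oracle inequality contains theirs as a special case. When the covariates have idiosyncratic variation and $N=O(T)$, it attains the rate for $NT$ independent observations under Gaussian errors with any cross-sectional covariance matrix of bounded average variance. Up to logarithms, two moments suffice if the errors are i.i.d.\ over time. For Gaussian errors we obtain the minimax rate for panels of every shape, also under dependence in both dimensions.
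\end{abstract}

\section{Introduction}
Panels used for nowcasting combine many predictors, sampled at several frequencies, with outcomes that move together across units. Part of this comovement is due to factors that can be extracted from the predictors. The rest is due to aggregate, sectoral, and regional surprises. These shocks stay in the regression error, and usually neither their number nor their strength is known.

\citet{babii2026} prove an oracle inequality for a factor-augmented sparse-group LASSO (sg-LASSO) in a panel with $N$ units and $T$ periods. The squared error is of order $\sigma^2\cC/(NT)$, where $\cC$ is the sparse-group complexity of the coefficient vector and $\sigma^2$ bounds the variance of the normalized score. One common shock in the errors can make $\sigma^2$ of order $N$. The rate then falls to $\cC/T$, as if a single unit had been observed.

We recover the lost factor by adding a residual component with a nuclear norm penalty. Theorem~\ref{thm:oracle} extends their oracle inequality to this estimator. Theorem~\ref{thm:score} bounds the new score by a quantity that does not involve the loadings of the shocks. If the predictors have idiosyncratic variation and the errors are Gaussian with bounded average variance, the squared estimation error is of order
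\[
\frac{\cC}{T(N\wedge T)}
\]
for every cross-sectional covariance matrix. If the errors also contain a component with arbitrary serial covariance, it is of order $\cC/(N\wedge T)^2$. Theorem~\ref{thm:lower} shows that both rates are minimax optimal and that the original estimator cannot improve on $\cC/T$ in the worst case. The price is a stronger restricted eigenvalue condition, which we verify for a class of random designs.

The sg-LASSO was brought to mixed-frequency data by \citet{babii2022} and to panels by \citet{babii2023}. Its optimal rates under independent errors are studied by \citet{cai2022} and \citet{li2023}. For panels with two-way dependence, \citet{chen2025} obtains a LASSO rate with effective sample size $N\wedge T$. \citet{ruecker2022} and \citet{chenmayu2026} instead estimate and project out a fixed number of strong factors.

Nuclear norm penalties for panels appear in \citet{moon2018} and \citet{beyhum2019}, and \citet{belloni2023} combine one with an $\ell_1$ penalty. These papers treat the low-rank component as an unknown parameter, as do \citet{armstrong2022}, who build weights by clipping the singular values of a regressor. Nearest in spirit is the multivariate square-root LASSO of \citet{vandegeer2016}. \citet{molstad2022} shows that its score is pivotal under rotation-invariant errors, but the resulting error bound still grows with the largest eigenvalue of the error covariance matrix. Our penalties are thus borrowed. The contribution is the proof that they make strongly dependent errors no more costly than weakly dependent ones.

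\paragraph*{Notation}
Put $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $n=NT$. We write $|\cdot|_q$ for the $\ell_q$ norm. A matrix $W$ has singular values $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ and Frobenius, operator, and nuclear norms $\|W\|_F$, $\|W\|_\op$, and $\|W\|_*$. Vectors in $\R^n$ are identified with $N\times T$ matrices whose rows are units. For these, $\langle W,W'\rangle_n=\langle W,W'\rangle/n$, $\|W\|_n=\|W\|_F/\sqrt n$, and
\[
\dist_h(W)=\min\{\|W-L\|_n:\rank(L)\le h\},
\]
so that $\dist_0=\|\cdot\|_n$. The projection on the column space of a matrix $X$ is $P_X$, and $M_X=I-P_X$. The letter $C$ stands for absolute constants, and w.p.a.1 means with probability approaching one.

\section{Panel Regressions with Unrestricted Dependence}
We study the model of \citet{babii2026},
\begin{equation*}
y_{i,t+1}=q_{i,t}^\top\delta+f_{i,t}^\top\gamma+a_{i,t}+\varepsilon_{i,t+1},\qquad i\in[N],\ t\in[T],
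\end{equation*}
with covariates $q_{i,t}\in\R^p$, latent factors $f_{i,t}\in\R^R$, and an approximation error $a_{i,t}$. Its stacked form is $\by=\bQ\delta+\bF\gamma+\bA+\bE$. Limits are taken as $N,T,p\to\infty$ with $R$ fixed. Quantities that are not called constants may vary along the sequence.

\subsection{MIDAS Groups and Factors}
MIDAS aggregation turns each high-frequency predictor into a group of columns of $\bQ$. All we need from it is the resulting partition $G_1,\dots,G_K$ of $[p]$ and the norm $\|v\|_{2,1}=\sum_{g\le K}|v_{G_g}|_2$. Let $d_{(m)}$ be the combined size of the $m$ largest groups, and fix integers $1\le m\le K$ and $m\le s\le d_{(m)}$. A vector is \emph{$(s,m)$-sparse} if it has at most $s$ nonzero entries and they lie in at most $m$ groups. We assume that $\delta$ is $(s,m)$-sparse, denote by $\cV$ the set of $(s,m)$-sparse unit vectors, and put
\[
\cC=m\log(eK/m)+s\log(ed_{(m)}/s),\qquad \Omega(v)=\frac{|v|_1}{\sqrt s}+\frac{\|v\|_{2,1}}{\sqrt m}.
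\]
A \emph{block} is a set of at most $\lceil s/m\rceil$ coordinates from a single group.

The factors are estimated by the leading principal components $\hF\in\R^{n\times R}$ of $p_x$ of the columns of $\bQ$. Our proofs use only that $\hF$ is a function of the covariates and that $\hF^\top\hF=nI_R$. Abbreviate $P=P_{\hF}$, $M=M_{\hF}$, and $\eta=M(\bF\gamma+\bA)$.

\subsection{Factor-Augmented sg-LASSO with a Nuclear Norm Penalty}
For $\tau\in(0,\infty]$, define
\begin{equation}\label{eq:est}
(\hat\delta,\hat\gamma,\hat L)\in\argmin_{d\in\R^p,\,c\in\R^R,\,L\in\R^{N\times T}}\|\by-\bQ d-\hF c-L\|_n^2+2\lambda_1|d|_1+2\lambda_2\|d\|_{2,1}+\frac{2\tau}{n}\|L\|_*.
\end{equation}
The choice $\tau=\infty$ forces $L=0$ and gives the estimator of \citet{babii2026}. The prediction error is $\bD=\bQ\hat\delta+\hF\hat\gamma-\bQ\delta-\bF\gamma$.

To describe the score, fit the errors in the same way without covariates:
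\[
(\bar c,\bar L)\in\argmin_{c,L}\|\bE-\hF c-L\|_F^2+2\tau\|L\|_*,\qquad \bar\bE=\bE-\hF\bar c-\bar L.
\]
The matrix $\bar\bE$ is $\bE-\hF\bar c$ with its singular values clipped at $\tau$. Our assumptions involve an integer $k\ge0$, a level $r>0$, and $\epsilon\in(0,1)$.

\begin{assumption}\label{as:score}
With probability at least $1-\epsilon-o(1)$, we have $\sigma_{k+1}(\bar\bE)\le\tau/2$ and $\sup_{v\in\cV}\langle\bar\bE,\bQ v\rangle_n\le r/2$.
\end{assumption}

\begin{assumption}\label{as:re}
There is a constant $\kappa>0$ such that, w.p.a.1, $\dist_{3k}(\bQ v+\hF c)\ge\kappa|v|_2$ for all $c\in\R^R$ and all $v$ with $\Omega(v)\le10|v|_2$.
\end{assumption}

\begin{assumption}\label{as:tuning}
$\lambda_1=r/\sqrt s$, $\lambda_2=r/\sqrt m$, and $7r/\kappa+4\|\eta\|_n<\tau\sqrt{(k+1)/n}$ w.p.a.1.
\end{assumption}

Assumption~\ref{as:score} asks the penalty to dominate the score of the clipped errors, and Theorem~\ref{thm:score} says when it does. Assumption~\ref{as:re} prevents a sparse regression function from resembling a few common shocks. It is a restricted version of the non-collinearity condition of \citet{moon2015}. In our applications the inequality in Assumption~\ref{as:tuning} holds once $r$ and $\|\eta\|_n$ tend to zero.

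\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{as:score}--\ref{as:tuning}, with probability at least $1-\epsilon-o(1)$,
\[
\dist_{3k}(\bD)\le\frac{3.5r}{\kappa}+\sqrt2\|\bA\|_n+2\|M\bF\gamma\|_n+\|\hF\bar c\|_n
\]
and
\[
\Omega(\hat\delta-\delta)\vee10|\hat\delta-\delta|_2\le\frac{40r}{\kappa^2}+\frac{5}{r}\|\eta\|_n^2.
\]
\end{theorem}

Theorem~1 of \citet{babii2026} is the case $\tau=\infty$, $k=0$, with the same constants. In that case $\bar\bE=M\bE$ and $\hF\bar c=P\bE$. Assumption~\ref{as:re} becomes their restricted eigenvalue condition, the inequality in Assumption~\ref{as:tuning} is void, and the proof of their Lemma~A.1 derives Assumption~\ref{as:score} from their sub-Gaussian condition.

A finite $\tau$ makes Assumption~\ref{as:score} hold with a small $r$ for many more error distributions. Let $\mathcal G$ be a $\sigma$-field with respect to which $\bQ$ and $\hF$ are measurable.

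\begin{assumption}\label{as:design}
There are constants $\nu\in(0,1]$ and $\omega>0$ and a sequence $\phi$ such that, w.p.a.1:
\begin{itemize}
\item[(i)] $\dist_{3k}(\hF c)\ge\nu|c|_2$ for all $c\in\R^R$;
\item[(ii)] $\|M\bQ v\|_n\le\omega|v|_2$ for all $v$ supported on a block, and $\|M\bQ v\|_n\le\phi$ for all $v\in\cV$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:errors}
We have $\tau<\infty$, and either (a) or (b) is true.
\begin{itemize}
\item[(a)] $\bE=Z_0+\Lambda Z_1^\top+Z_2\Phi^\top$ for $\mathcal G$-measurable $\Lambda\in\R^{N\times k_1}$ and $\Phi\in\R^{T\times k_2}$ with $k_1+k_2\le k$. There is $\sigma=o(\tau)$ such that $Z=(Z_0,Z_1,Z_2)$ satisfies
\[
\E[e^{ug(Z)}\mid\mathcal G]\le e^{\sigma^2u^2/2}
\]
for all $u\in\R$ and all odd functions $g$ that are $1$-Lipschitz in the Euclidean norm. Moreover, w.p.a.1,
\begin{equation}\label{eq:good}
\|Z_0\|_\op\le\tau/4,\qquad Z_1^\top M_\Phi Z_1\succeq\tau^2I_{k_1},\qquad Z_2^\top M_\Lambda Z_2\succeq\tau^2I_{k_2}.
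\end{equation}
\item[(b)] Given $\mathcal G$, the columns of $\bE$ are i.i.d.\ with a distribution on $\R^N$ that is symmetric about zero. W.p.a.1, $\sigma_{k+1}(\bE)\le\tau/4$ and $\max_{t,j}N^{-1}\sum_iq_{i,t,j}^2\le\omega^2$. In this case put $\sigma=\tau/\sqrt T$.
\end{itemize}
\end{assumption}

The normalization on blocks follows \citet{li2023}, who extend an idea of \citet{bellec2018}. One can always take $\phi=\omega\sqrt{2m}$, since an $(s,m)$-sparse support splits into at most $2m$ blocks.

In (a), $Z_0$ is the weakly dependent part of the error, $Z_1$ holds the paths of the common shocks, and $Z_2$ holds random unit effects. The loadings $\Lambda$ and $\Phi$ are unrestricted: they may have any size and may depend on the covariates. The moment condition holds for centered Gaussian vectors with covariance at most $\sigma^2I$, for symmetric laws with the corresponding logarithmic Sobolev constant, and for mixtures of such laws. It requires no independence. In (b), neither the tails nor the form of the dependence across units is restricted, apart from the bound on $\sigma_{k+1}(\bE)$.

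\begin{theorem}\label{thm:score}
Under Assumptions~\ref{as:design} and \ref{as:errors}, we have $\|\hF\bar c\|_n=O_P(\sigma/\sqrt n)$. Assumption~\ref{as:score} holds whenever
\begin{align*}
r&\ge\frac{C\sigma}{\sqrt n}\left(\omega\sqrt{\cC}+\frac{\phi}{\nu}\sqrt{R+\log(4/\epsilon)}\right)&&\text{in case (a),}\\
r&\ge2\omega\sigma\sqrt{\frac sn}\left(\log(4ep/\epsilon)+\frac1\nu\sqrt{2R/\epsilon}\right)&&\text{in case (b).}
\end{align*}
\end{theorem}

Neither bound involves the number or the strength of the shocks. We may therefore let $k$ be proportional to $N\wedge T$ and regard the leading principal components of an arbitrary covariance matrix as shocks. This gives rates that need no factor model for the errors.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:re} and \ref{as:design} hold for an even $k$ with $2\le k\le(N\wedge T)/8$. Let $\bar\sigma>0$ and $b\in(0,1]$ be constants, and set $\tau=17\bar\sigma\sqrt{n/k}$, $\lambda_1=r/\sqrt s$, and $\lambda_2=r/\sqrt m$. For a constant $C_1$ that depends only on $\omega$ and $b$, consider two cases.
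\begin{itemize}
\item[(i)] Given $\mathcal G$, the matrix $\bE$ is centered Gaussian. For some positive semidefinite $\Sigma\in\R^{N\times N}$ and $\Gamma\in\R^{T\times T}$ with $\tr\Sigma\le N\bar\sigma^2$ and $\tr\Gamma\le T\bar\sigma^2$, and for all $W$,
\[
b\,\mathsf V(W)\le\Var(\langle W,\bE\rangle\mid\mathcal G)\le\mathsf V(W):=\tr(W^\top\Sigma W)+\tr(W\Gamma W^\top).
\]
Also $\phi^2=o(\cC)$ and
\[
r^2\ge\frac{C_1\bar\sigma^2\cC}{kT_*},\qquad\text{where $T_*=T$ if $\Gamma=0$ and $T_*=N\wedge T$ otherwise.}
\]
\item[(ii)] Given $\mathcal G$, the columns of $\bE$ are i.i.d.\ and symmetric. W.p.a.1, $\|\bE\|_n\le\bar\sigma$ and $\max_{t,j}N^{-1}\sum_iq_{i,t,j}^2\le\omega^2$. Also
\[
r^2\ge\frac{C_1\bar\sigma^2s\log^2p}{kT}.
\]
\end{itemize}
In both cases, if $r\to0$ and $\|\bA\|_n+\|M\bF\gamma\|_n=O_P(r)$, then
\[
|\hat\delta-\delta|_2=O_P(r),\qquad|\hat\delta-\delta|_1=O_P(\sqrt s\,r),\qquad\|\bD\|_n=O_P\big((1+\phi)r\big).
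\]
\end{corollary}

Case (i) includes independent $N(0,\Sigma)$ columns for every $\Sigma$ with $\tr\Sigma\le N\bar\sigma^2$, as well as two-way random effects. The constant $b$ leaves room for heteroskedasticity and serially correlated shocks. The condition $\phi^2=o(\cC)$ is automatic if $K/m\to\infty$. The requirement on the factor error is the one in \citet{babii2026}: their Lemma~A.4(i) gives $\|M\bF\gamma\|_n^2=O_P(p_x^{-1}+n^{-1})$, by an argument that does not involve $\bE$.

Our last result gives two lower bounds. We say that $\beta$ is a \emph{lower rate} for a class of estimators if, for an absolute constant $c_0>0$ and all large $n$, every $\check\delta$ in the class satisfies $\Pr(|\check\delta-\delta|_2^2\ge c_0\beta)\ge1/2$ at some $(s,m)$-sparse $\delta$, and the same is true of the squared prediction error.

\begin{theorem}\label{thm:lower}
Let $R=0$, $\bA=0$, and $1\le k\le(N\wedge T)/100$. For each statement below there are nonrandom designs satisfying Assumptions~\ref{as:re} and \ref{as:design} with $\kappa=1/3$ and $\omega=\phi=3$, and Gaussian errors as in Corollary~\ref{cor:rate}(i) with $b=1$, for which it is true.
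\begin{itemize}
\item[(i)] Let $T_*\in\{T,N\wedge T\}$ and $\cC=o(kT_*)$. Then $\bar\sigma^2\cC/(kT_*)$ is a lower rate for all estimators. If $T_*=T$, the errors have $\Gamma=0$.
\item[(ii)] Let $p\le T$. Then $\bar\sigma^2\cC/T$ is a lower rate for all estimators that depend on $\by$ only through $\bQ^\top\by$. The errors have $\Gamma=0$.
\end{itemize}
\end{theorem}

\begin{remark}
By part (i), the rate in Corollary~\ref{cor:rate}(i) is minimax optimal over the admitted designs and errors, for each $k$ in this range. Part (ii) applies to the estimator of \citet{babii2026} with any number of principal components and any nonrandom penalty levels, because principal components lie in the column space of $\bQ$. On the same data, when $N=O(T)$, the squared estimation and prediction errors of \eqref{eq:est} are smaller by a factor of order $N$.
\end{remark}

\begin{remark}
Lemma~\ref{lem:design} verifies Assumptions~\ref{as:re} and \ref{as:design} for all $k\le(N\wedge T)/100$ when covariates and factors have an idiosyncratic Gaussian component. Their common components need only be normalized. The sample size condition is $\cC=o(NT)$, as for independent data.
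\end{remark}

\begin{remark}
For $N\asymp T$, Corollary~\ref{cor:rate}(i) gives $\cC/(NT)$ under two-way dependence, while Theorem~2.1 of \citet{chen2025} gives $s\log(p\vee NT)/(N\wedge T)$. The usual analysis of nuclear norm penalties pays for estimating a matrix of rank $k$. This adds a squared error of order $k/(N\wedge T)$, which does not vanish when $k\asymp N\wedge T$. Those results allow weaker forms of exogeneity. Like \citet{babii2026}, we condition on all covariates.
\end{remark}

\begin{remark}
For $k\ge1$ our design assumptions exclude regressors of low rank, such as an intercept or factors of the form $f_{i,t}=\Lambda_ig_t$. A common shock can mimic such a regressor, so a squared error of order $1/T$ cannot be avoided in general. A fixed number of them can be handled as follows. Include them in $\hF$, and apply \eqref{eq:est} without a factor term to $(M\by,M\bQ)$. This is the case $R=0$ with $\bA$ replaced by $\eta-P\bE$, and Assumption~\ref{as:design}(i) disappears. In Corollary~\ref{cor:rate}(i) we have $\E\|P\bE\|_n^2\le2R\bar\sigma^2/T_*$, so the conclusions hold with $r^2\asymp\cC/(kT_*)+1/T_*$. The slow term is no longer multiplied by $\cC$.
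\end{remark}

\begin{remark}
In Corollary~\ref{cor:rate}(ii), the bound on $\|\bE\|_n$ is a law of large numbers and needs only uniformly integrable $\varepsilon_{i,t}^2$. Symmetry can be arranged by subtracting period $2t-1$ from period $2t$, in which case the design assumptions refer to the differenced data. The squared rate exceeds the Gaussian one by a factor of at most $\log^2p$. We do not know whether any such loss is necessary. As in \citet{babii2026}, the tuning throughout uses $s$, $m$, and a bound on the noise level.
\end{remark}

\newpage
\appendix
\begin{center}
\Large\bfseries APPENDIX
\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Proofs}
Let $\psi(W)$ be the matrix $W$ with each singular value $\sigma_j$ replaced by $\sigma_j\wedge\tau$. It is standard that $\psi$ is the Euclidean projection on $\{W:\|W\|_\op\le\tau\}$ and that $W-\psi(W)$ is the unique minimizer of $L\mapsto\|W-L\|_F^2+2\tau\|L\|_*$. Let $\Pi$ be the Euclidean projection on $\{W:\|W\|_\op\le\tau,\ PW=0\}$. As a projection on a closed convex set, it satisfies
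\begin{equation}\label{eq:firm}
\|\Pi(W)-\Pi(W')\|_F^2\le\langle\Pi(W)-\Pi(W'),W-W'\rangle,
\end{equation}
and so does $\psi$. We also use Mirsky's inequality $\sum_j(\sigma_j(W)-\sigma_j(W'))^2\le\|W-W'\|_F^2$; see \citet{horn2013}, Corollary~7.3.5.

\subsection{Proof of Theorem~\ref{thm:oracle}}
\begin{lemma}\label{lem:proj}
For every $W$, the function $(c,L)\mapsto\|W-\hF c-L\|_F^2+2\tau\|L\|_*$ has a minimizer. Every minimizer satisfies $W-\hF c-L=\psi(W-\hF c)=\Pi(W)$, and $\rank(L)$ is at most the number of singular values of $\Pi(W)$ that equal $\tau$.
\end{lemma}
\begin{proof}
The function is coercive. Let $\Psi=W-\hF c-L$ at a minimizer. Optimality in $L$ gives $\Psi=\psi(W-\hF c)$ and the bound on the rank. Optimality in $c$ gives $P\Psi=0$. If $\|W'\|_\op\le\tau$ and $PW'=0$, then $\langle W-\Psi,W'-\Psi\rangle=\langle W-\hF c-\Psi,W'-\Psi\rangle\le0$. Hence $\Psi=\Pi(W)$.
\end{proof}

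The next lemma, and the division into two cases below, are taken from \citet{babii2026}.

\begin{lemma}\label{lem:shell}
Every $v\in\R^p$ is a sum of $(s,m)$-sparse vectors whose $\ell_2$ norms add up to at most $|v|_2+\Omega(v)$.
\end{lemma}
\begin{proof}
Sort the groups by decreasing $|v_{G_g}|_2$ and cut the list into batches of $m$. The $\ell_2$ norm of each batch after the first is at most $m^{-1/2}$ times the $\ell_{2,1}$ norm of its predecessor. The norms of the batches thus add up to at most $|v|_2+\|v\|_{2,1}/\sqrt m$. Within each batch, sort the coordinates by magnitude and cut them into runs of $s$. By the same argument this adds at most $|v|_1/\sqrt s$ to the total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We work on the event where the inequalities of Assumptions~\ref{as:score}--\ref{as:tuning} hold. Put $\Delta=\hat\delta-\delta$ and, for $u\in[0,1]$,
\[
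\Psi_u=\Pi(\bE+\eta-u\bQ\Delta),\qquad V_u=\bar\bE-\Psi_u,\qquad e_u=\|V_u+\eta\|_n.
\]
Adding a vector $\hF c$ to the argument of $\Pi$ does not change its value. Lemma~\ref{lem:proj} therefore gives $\bar\bE=\Pi(\bE)$ and $\Psi_1=\by-\bQ\hat\delta-\hF\hat\gamma-\hat L$.

Let $a=|\Delta_J|_1/\sqrt s+\|\Delta_{J'}\|_{2,1}/\sqrt m$, where $J$ is the support of $\delta$ and $J'$ is the union of the groups that meet $J$. Then $a\le2|\Delta|_2\wedge\Omega(\Delta)$. Optimality in $d$ and the triangle inequality give
\[
\langle\Psi_1,\bQ\Delta\rangle_n\ge r\Omega(\hat\delta)-r\Omega(\delta)\ge r\Omega(\Delta)-2ra.
\]
Assumption~\ref{as:score} and Lemma~\ref{lem:shell} give $\langle\bar\bE,\bQ\Delta\rangle_n\le\frac r2(|\Delta|_2+\Omega(\Delta))$. Hence
\[
\langle V_1,\bQ\Delta\rangle_n\le\frac r2|\Delta|_2+2ra-\frac r2\Omega(\Delta)\le r\min\left\{3.5|\Delta|_2,\ 4.5|\Delta|_2-\tfrac12\Omega(\Delta)\right\}.
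\]
Inequality \eqref{eq:firm} for the pair $(\bar\bE,\Psi_u)$ yields $\langle V_u,V_u+\eta\rangle_n\le u\langle V_u,\bQ\Delta\rangle_n$. For the pair $(\Psi_u,\Psi_1)$ it yields $\langle V_u,\bQ\Delta\rangle_n\le\langle V_1,\bQ\Delta\rangle_n$. Since $\langle V_u,V_u+\eta\rangle_n\ge e_u^2-e_u\|\eta\|_n$, we obtain
\begin{equation}\label{eq:basic}
e_u^2-e_u\|\eta\|_n\le ur\min\left\{3.5|\Delta|_2,\ 4.5|\Delta|_2-\tfrac12\Omega(\Delta)\right\}.
\end{equation}

Next we control ranks. Put $\rho_0=3.5r/\kappa+2\|\eta\|_n$ and $\rho_1=\frac\tau2\sqrt{(k+1)/n}$, so that $\rho_0<\rho_1$ by Assumption~\ref{as:tuning}. Use Lemma~\ref{lem:proj} to write $\bE+\eta-u\bQ\Delta-\Psi_u=\hF c_u+L_u$, with $L_1=\hat L$. Then
\begin{equation}\label{eq:decomp}
V_u+\eta=u\bQ\Delta+\hF(c_u-\bar c)+L_u-\bar L.
\end{equation}
Because $\sigma_{k+1}(\bar\bE)\le\tau/2$, we have $\rank(\bar L)\le k$. If $\rank(L_u)>2k$, then $\sigma_j(\Psi_u)-\sigma_j(\bar\bE)\ge\tau/2$ for $k<j\le2k+1$, and Mirsky's inequality gives $\|V_u\|_n\ge\rho_1$. Thus
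\begin{equation}\label{eq:rank}
\|V_u\|_n<\rho_1\quad\Longrightarrow\quad\rank(L_u-\bar L)\le3k.
\end{equation}
This also holds for $\tau=\infty$, where $L_u=\bar L=0$.

\medskip
\noindent\emph{Case 1: $\Omega(\Delta)\le10|\Delta|_2$.} If $\|V_u\|_n<\rho_1$, then \eqref{eq:decomp}, \eqref{eq:rank}, and Assumption~\ref{as:re} give $e_u\ge\kappa u|\Delta|_2$. By \eqref{eq:basic}, $e_u\le3.5r/\kappa+\|\eta\|_n$, and so $\|V_u\|_n\le\rho_0$. The continuous function $u\mapsto\|V_u\|_n$ therefore takes no value in $(\rho_0,\rho_1)$. It starts at $\|V_0\|_n\le\|\eta\|_n\le\rho_0$, so $\|V_1\|_n\le\rho_0$. The preceding bounds thus hold at $u=1$, and
\[
\Omega(\Delta)\le10|\Delta|_2\le\frac{35r}{\kappa^2}+\frac{10\|\eta\|_n}{\kappa}\le\frac{40r}{\kappa^2}+\frac{5\|\eta\|_n^2}{r}.
\]

\medskip
\noindent\emph{Case 2: $\Omega(\Delta)>10|\Delta|_2$.} Now \eqref{eq:basic} gives $e_1^2-e_1\|\eta\|_n\le-r\Omega(\Delta)/20$. It follows that $e_1\le\|\eta\|_n$, $\|V_1\|_n\le\rho_0$, and $\Omega(\Delta)\le5\|\eta\|_n^2/r$.

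\medskip
This proves the second claim. In both cases $e_1\le3.5r/\kappa+\|\eta\|_n$ and $\rank(\hat L-\bar L)\le3k$. Comparing the two expressions for $\by$ gives
\[
\bD=(V_1+\eta)+P\bA-M\bF\gamma+\hF\bar c+(\bar L-\hat L).
\]
The first claim follows from $\|\eta\|_n\le\|M\bF\gamma\|_n+\|M\bA\|_n$ and $\|M\bA\|_n+\|P\bA\|_n\le\sqrt2\|\bA\|_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}
For a bounded set $\mathcal S$ in a Euclidean space and a standard Gaussian vector $\xi$, put $w(\mathcal S)=\E\sup_{x\in\mathcal S}\langle\xi,x\rangle$ and $\rad(\mathcal S)=\sup_{x\in\mathcal S}|x|_2$. We use four standard facts; see \citet{massart2007}, Chapter~3, and \citet{vershynin2018}, Chapters~7 and 8.
\begin{itemize}
\item[(F1)] (Gaussian concentration.) If $g$ is $1$-Lipschitz, then $\E e^{u(g(\xi)-\E g(\xi))}\le e^{u^2/2}$.
\item[(F2)] (Chevet, Gordon.) A standard Gaussian $a\times a'$ matrix $G$ satisfies $\E\sup_{x\in\mathcal S}|Gx|_2\le\sqrt a\rad(\mathcal S)+w(\mathcal S)$. If $a\ge a'$, its singular values are within $\sqrt{a'}+O_P(1)$ of $\sqrt a$.
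\item[(F3)] (Sudakov.) A $\zeta$-separated subset of $\mathcal S$ has at most $\exp(Cw(\mathcal S)^2/\zeta^2)$ points.
\item[(F4)] (Talagrand.) If $\E e^{\langle x,X\rangle}\le e^{\sigma^2|x|_2^2/2}$ for all $x$ and $\mathcal S=-\mathcal S$, then $\sup_{x\in\mathcal S}\langle x,X\rangle\le C\sigma(w(\mathcal S)+\sqrt u\rad(\mathcal S))$ with probability at least $1-2e^{-u}$.
\end{itemize}

The main step is a Lipschitz bound that is uniform in the loadings. Its proof uses the divided-difference representation from the theory of double operator integrals \citep{birman2003}. For related scale-free bounds on the polar factor, see \citet{li1997}.

\begin{lemma}\label{lem:lip}
Fix any $\Lambda$ and $\Phi$, and let $\mathcal Z$ be the set of triples $z=(z_0,z_1,z_2)$ that satisfy \eqref{eq:good}. The map $z\mapsto\psi(z_0+\Lambda z_1^\top+z_2\Phi^\top)$ is $4$-Lipschitz on $\mathcal Z$ for the Euclidean norms.
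\end{lemma}
\begin{proof}
For an $N\times T$ matrix $W$, let $W^\sharp=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Put $f(x)=(-\tau)\vee(x\wedge\tau)$. Since $f$ is odd, $\psi(W)^\sharp=f(W^\sharp)$.

Take $z\in\mathcal Z$, and define $E=z_0+\Lambda z_1^\top+z_2\Phi^\top$ and
\[
S_1=M_\Phi z_1(z_1^\top M_\Phi z_1)^{-1},\qquad S_2=M_\Lambda z_2(z_2^\top M_\Lambda z_2)^{-1}.
\]
Then $z_1^\top S_1=I$ and $\Phi^\top S_1=0$, so $\Lambda=(E-z_0)S_1$. Likewise $\Phi=(E-z_0)^\top S_2$. In block form,
\[
\Theta:=\begin{pmatrix}\Lambda&0\\0&\Phi\end{pmatrix}=(E^\sharp-z_0^\sharp)S,\qquad S=\begin{pmatrix}0&S_2\\S_1&0\end{pmatrix},\qquad\|S\|_\op\le\frac1\tau.
\]
Define $\tilde E$ and $\tilde S$ in the same way from a second point $\tilde z\in\mathcal Z$. Put $h=z-\tilde z$ and $Y=\left(\begin{smallmatrix}0&h_2\\h_1&0\end{smallmatrix}\right)$. Then
\begin{equation}\label{eq:diff}
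E^\sharp-\tilde E^\sharp=h_0^\sharp+\Theta Y^\top+Y\Theta^\top=H+E^\sharp SY^\top+Y\tilde S^\top\tilde E^\sharp,
\end{equation}
where $H=h_0^\sharp-z_0^\sharp SY^\top-Y\tilde S^\top\tilde z_0^\sharp$ satisfies $\|H\|_F\le\sqrt2\|h_0\|_F+\frac12\|Y\|_F$.

Let $(\alpha_i,x_i)$ and $(\tilde\alpha_j,\tilde x_j)$ be orthonormal eigenpairs of $E^\sharp$ and $\tilde E^\sharp$. Put $\theta_{ij}=(f(\alpha_i)-f(\tilde\alpha_j))/(\alpha_i-\tilde\alpha_j)$, with $\theta_{ij}=0$ if the eigenvalues coincide. Clearly $0\le\theta_{ij}\le1$. If $\alpha_i>\tau$, the steepest chord of $f$ through $(\alpha_i,\tau)$ ends at $(-\tau,-\tau)$, so $\theta_{ij}\le2\tau/(\alpha_i+\tau)$. By symmetry, $\theta_{ij}(|\alpha_i|\vee|\tilde\alpha_j|)\le2\tau$ for all $i,j$. By \eqref{eq:diff},
\begin{align*}
x_i^\top\big(f(E^\sharp)-f(\tilde E^\sharp)\big)\tilde x_j&=\theta_{ij}\,x_i^\top(E^\sharp-\tilde E^\sharp)\tilde x_j\\
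&=\theta_{ij}\,x_i^\top H\tilde x_j+\theta_{ij}\alpha_i\,x_i^\top SY^\top\tilde x_j+\theta_{ij}\tilde\alpha_j\,x_i^\top Y\tilde S^\top\tilde x_j.
\end{align*}
Taking the $\ell_2$ norm over $(i,j)$ gives
\[
\sqrt2\|\psi(E)-\psi(\tilde E)\|_F\le\|H\|_F+2\tau\|SY^\top\|_F+2\tau\|Y\tilde S^\top\|_F\le\sqrt2\|h_0\|_F+4.5\|Y\|_F.
\]
The squared Euclidean norm of $h$ is $\|h_0\|_F^2+\|Y\|_F^2$, and $1+4.5^2/2<16$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:width}
If $H\in\R^{n\times p}$ satisfies $|Hv|_2\le|v|_2$ for all $v$ supported on a block, then $w(H\cV)\le C\sqrt{\cC}$. Also $w(\cV)\le C\sqrt{\cC}$.
\end{lemma}
\begin{proof}
Consider at most $D$ nonnegative variables $X_i$ with $\E e^{X_i}\le e^a$, and let $h\le D$. Any sum of at most $h$ of them is bounded by $hu+\sum_i(X_i-u)_+$ for $u\ge0$, and $\E(X_i-u)_+\le e^{a-u}$. With $u=a+\log(D/h)$, the largest such sum has expectation at most
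\begin{equation}\label{eq:top}
h\big(a+1+\log(D/h)\big).
\end{equation}
Let $\chi=H^\top\xi$ and $s_0=\lceil s/m\rceil$. For a block $J$, the Gaussian vector $\chi_J$ has covariance at most the identity, so $\E\exp(|\chi_J|_2^2/4)\le2^{|J|/2}\le e^{|J|}$.

Split an $(s,m)$-sparse support into two parts. The part inside the $m$ largest groups consists of at most $s$ out of $d_{(m)}$ coordinates. The rest is a disjoint union of at most $m+s/s_0\le2m$ blocks, taken from groups of size at most $d_{(m)}/m\le s_0d_{(m)}/s$. Each such group contains at most $(ed_{(m)}/s)^{s_0}$ blocks. Apply \eqref{eq:top} with $(h,D,a)$ equal to $(s,d_{(m)},1)$ and to $(2m,2K(ed_{(m)}/s)^{s_0},s_0)$. This gives
\[
\E\sup_{v\in\cV}\langle\chi,v\rangle^2\le4s\left(2+\log\frac{d_{(m)}}s\right)+8m\left(s_0+1+\log\frac Km+s_0\log\frac{ed_{(m)}}s\right)\le C\cC,
\]
since $ms_0\le2s$. The same argument applies with the $p\times p$ identity matrix in place of $H$.
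\end{proof}

\begin{lemma}\label{lem:factor}
Suppose that $\sigma_{k+1}(\bE)\le\tau/4$, that the inequality in Assumption~\ref{as:design}(i) holds, and that $\rho:=\|P\psi(\bE)\|_F<\nu\tau/4$. Then
\[
\|\bar\bE-\psi(\bE)\|_F\le\rho/\nu,\qquad\|\hF\bar c\|_F\le\rho/\nu^2,\qquad\sigma_{k+1}(\bar\bE)\le\tau/2.
\]
\end{lemma}
\begin{proof}
Put $W=\hF\bar c$ and $V_u=\psi(\bE)-\psi(\bE-uW)$ for $u\in[0,1]$, so that $V_1=\psi(\bE)-\bar\bE$. Two applications of \eqref{eq:firm} to $\psi$, together with $P\bar\bE=0$, give
\[
\|V_u\|_F^2\le u\langle V_u,W\rangle\le u\langle V_1,W\rangle=u\langle\psi(\bE),W\rangle\le\rho\|uW\|_F.
\]
If $\|V_u\|_F<\tau/4$, then $\sigma_{k+1}(\psi(\bE-uW))<\tau/2$. Both $\bE-\psi(\bE)$ and $\bE-uW-\psi(\bE-uW)$ then have rank at most $k$, so $V_u-uW$ has rank at most $2k$. Hence $\nu\|uW\|_F\le\|V_u\|_F$, and $\|V_u\|_F\le\rho/\nu<\tau/4$. As $V_0=0$ and $V_u$ is continuous in $u$, these inequalities hold on all of $[0,1]$. Take $u=1$.
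\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
We condition on $\mathcal G$ and on the design inequalities.

\medskip
\noindent\emph{Case (a).} By the theorem of \citet{kirszbraun1934}, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $g$ be such an extension of the map in Lemma~\ref{lem:lip}, and put $\Psi=(g(Z)-g(-Z))/2$. The set $\mathcal Z$ is symmetric and the original map is odd. Thus $\Psi=\psi(\bE)$ on the event \eqref{eq:good}, on which also $\sigma_{k+1}(\bE)\le\|Z_0\|_\op\le\tau/4$. Since $\Psi$ is an odd $4$-Lipschitz function of $Z$,
\[
\E e^{\langle W,\Psi\rangle}\le e^{8\sigma^2\|W\|_F^2}\qquad\text{for all }W.
\]
In particular $\E\|P\Psi\|_F^2\le16R\sigma^2=o(\tau^2)$. Lemma~\ref{lem:factor} therefore applies w.p.a.1. It gives the claims about $\hF\bar c$ and $\sigma_{k+1}(\bar\bE)$, and for $v\in\cV$ it gives
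\[
\langle\bar\bE,\bQ v\rangle_n=\langle\bar\bE,M\bQ v\rangle_n\le\langle\Psi,M\bQ v\rangle_n+\frac\phi\nu\|P\Psi\|_n.
\]
Apply (F4) with $u=\log(4/\epsilon)$ to the set $M\bQ\cV/\sqrt n$ and to the unit ball of the column space of $\hF$. By Lemma~\ref{lem:width}, with probability at least $1-\epsilon$,
\[
\sup_{v\in\cV}\langle\Psi,M\bQ v\rangle_n\le\frac{C\sigma}{\sqrt n}\big(\omega\sqrt\cC+\phi\sqrt u\big),\qquad\|P\Psi\|_n\le C\sigma\sqrt{\frac{R+u}{n}}.
\]
This proves case (a).

\medskip
\noindent\emph{Case (b).} Let $\Psi=\psi(\bE)$. The map $\psi$ commutes with permutations and sign changes of the columns, so the law of $\Psi$ is invariant under them. For a fixed $W$, the variable $\langle W,\Psi\rangle$ is therefore distributed as $\sum_t\iota_ta_{t,\pi(t)}$. Here $(a_{t,u})=W^\top\Psi$, the $\iota_t$ are random signs, $\pi$ is a uniform permutation, and $\Psi$, $\pi$, and the signs are independent. As $\|\Psi\|_\op\le\tau$, we have $\sum_ua_{t,u}^2\le\tau^2|W_t|_2^2$, where $W_t$ is column $t$ of $W$.

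It follows first that $\E\langle W,\Psi\rangle^2\le\tau^2\|W\|_F^2/T$, and hence $\E\|P\Psi\|_F^2\le R\sigma^2=o(\tau^2)$. Again Lemma~\ref{lem:factor} applies w.p.a.1 and gives the claims about $\hF\bar c$ and $\sigma_{k+1}(\bar\bE)$.

Next, \citet{carlen2006} show that the permanent of a $T\times T$ matrix is at most $T!\,T^{-T/2}$ times the product of the Euclidean norms of its rows. Suppose that $\tau|W_t|_2\le1$ for all $t$. Since $\cosh^2x\le1+2x^2$ for $|x|\le1$,
\[
\E e^{\langle W,\Psi\rangle}=\E\prod_t\cosh a_{t,\pi(t)}\le\E\prod_t\Big(\frac1T\sum_u\cosh^2a_{t,u}\Big)^{1/2}\le\Big(1+\frac2T\Big)^{T/2}\le e.
\]
Take $W=\pm\bQ_j/(\tau\omega\sqrt N)$, where $\bQ_j$ is column $j$ of $\bQ$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$,
\[
\max_j|\langle\Psi,\bQ_j\rangle_n|\le\frac{\omega\sigma}{\sqrt n}\log\frac{4ep}{\epsilon},\qquad\|P\Psi\|_n\le\frac{\sigma}{\sqrt n}\sqrt{\frac{2R}{\epsilon}}.
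\]
Finally, $|\langle\bar\bE-\Psi,\bQ_j\rangle_n|\le\omega\|P\Psi\|_n/\nu$ by Lemma~\ref{lem:factor}, and $|v|_1\le\sqrt s$ on $\cV$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{lemma}\label{lem:gauss}
In the setting of Corollary~\ref{cor:rate}(i), $\bE$ has the same conditional law as a matrix that satisfies Assumption~\ref{as:errors}(a) with $\sigma=3\tau/\sqrt{bT_*}$.
\end{lemma}
\begin{proof}
Condition on $\mathcal G$. For $N\times T$ matrices $G_1,G_2$, put $\mathcal J(G_1,G_2)=\Sigma^{1/2}G_1+G_2\Gamma^{1/2}$. The quadratic form of $\mathcal J\mathcal J^\top$ is $\mathsf V$. Let $G=\sqrt b\,G'+G''$, where $G'$ is standard Gaussian and $G''$ is an independent centered Gaussian vector with covariance
\[
\mathcal J^+\big(\Var(\bE)-b\mathcal J\mathcal J^\top\big)(\mathcal J^+)^\top\preceq(1-b)I.
\]
Here $\mathcal J^+$ is the pseudoinverse. The range of $\Var(\bE)$ lies in that of $\mathcal J$, so $\mathcal JG$ is distributed as $\bE$. Moreover, $\Var(G)\preceq I$.

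Let $j=k/2\le(N\wedge T)/16$. Let $O_1$ and $O_2$ contain $j$ leading orthonormal eigenvectors of $\Sigma$ and $\Gamma$. Put $\Sigma_0=\Sigma M_{O_1}$ and $\Gamma_0=\Gamma M_{O_2}$. The trace conditions give $\|\Sigma_0\|_\op\le N\bar\sigma^2/j$ and $\|\Gamma_0\|_\op\le T\bar\sigma^2/j$. With $\alpha_1=2\tau/\sqrt{bT}$ and $\alpha_2=2\tau/\sqrt{bN}$, define
\begin{gather*}
Z_0=\Sigma_0^{1/2}G_1+G_2\Gamma_0^{1/2},\qquad Z_1=\alpha_1G_1^\top O_1,\qquad Z_2=\alpha_2G_2O_2,\\
\Lambda=\Sigma^{1/2}O_1/\alpha_1,\qquad\Phi=\Gamma^{1/2}O_2/\alpha_2.
\end{gather*}
Then $\mathcal JG=Z_0+\Lambda Z_1^\top+Z_2\Phi^\top$. The linear map $G\mapsto Z$ has squared norm at most
\[
(N+T)\bar\sigma^2/j+\alpha_1^2+\alpha_2^2\le\frac{9\tau^2}{b(N\wedge T)}.
\]
If $\Gamma=0$, we omit $G_2$, $Z_2$, and $\Phi$, and the bound becomes $N\bar\sigma^2/j+\alpha_1^2\le9\tau^2/(bT)$. The moment condition now follows from (F1), because odd functions of $Z$ have mean zero.

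It remains to check \eqref{eq:good}. By Jensen's inequality, replacing $G$ with a standard Gaussian vector can only increase $\E\|Z_0\|_\op$. By (F2),
\[
\E\|Z_0\|_\op\le\bar\sigma\big(2\sqrt{n/j}+\sqrt N+\sqrt T\big)\le2.5\bar\sigma\sqrt{n/j}.
\]
By (F1), the deviation from the mean is $O_P(\bar\sigma\sqrt{(N+T)/j})$. Hence $\|Z_0\|_\op\le3\bar\sigma\sqrt{n/j}\le\tau/4$ w.p.a.1.

Now condition on $G''$ too. Project $G_1^\top O_1$ on the orthogonal complement of the columns of $\Phi$ and $(G_1'')^\top O_1$. In an orthonormal basis of this space, the result is $\sqrt b$ times a standard Gaussian matrix with $j$ columns and at least $T-2j$ rows. By (F2), w.p.a.1,
\[
\sigma_j(M_\Phi Z_1)\ge\alpha_1\sqrt b\big(\sqrt{T-2j}-\sqrt j-O_P(1)\big)\ge\alpha_1\sqrt{bT}/2=\tau.
\]
The argument for $Z_2$ is the same.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In case (i), use Lemma~\ref{lem:gauss} and let $\epsilon\to0$ so slowly that $\phi^2\log(4/\epsilon)=o(\cC)$. In case (ii), $\sigma_{k+1}(\bE)\le\|\bE\|_F/\sqrt k\le\tau/4$ w.p.a.1, so Assumption~\ref{as:errors}(b) holds, and we take $\epsilon=1/\log p$. Recall that $\tau^2/n=289\bar\sigma^2/k$. If $C_1$ is large enough, Theorem~\ref{thm:score} gives Assumption~\ref{as:score} and $\|\hF\bar c\|_n=O_P(r)$ in both cases. Assumption~\ref{as:tuning} holds since $\tau\sqrt{(k+1)/n}\ge17\bar\sigma$.

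By Theorem~\ref{thm:oracle}, each of $|\Delta|_2$, $\Omega(\Delta)$, and $\dist_{3k}(\bD)$ is $O_P(r)$, where $\Delta=\hat\delta-\delta$. This proves the first two claims. For the third, note that $M\bD=M\bQ\Delta-M\bF\gamma$. Lemma~\ref{lem:shell} and Assumption~\ref{as:design} give
\[
\|M\bD\|_n\le\phi\big(|\Delta|_2+\Omega(\Delta)\big)+\|M\bF\gamma\|_n,\qquad\nu\|P\bD\|_n\le\dist_{3k}(P\bD)\le\dist_{3k}(\bD)+\|M\bD\|_n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The first lemma only needs $n\to\infty$, so one dimension of the panel may stay bounded.

\begin{lemma}\label{lem:design}
Let $\bQ=\bF B^\top+\mathbf H$, where $B$ has uniformly bounded rows, and suppose that $\|P-P_{\bF}\|_\op=o_P(s^{-1/2})$. Let $(\mathbf H,\bF)=\bS+\bU$, where $\bU\in\R^{n\times(p+R)}$ is standard Gaussian and $\bS$ is nonrandom. Suppose that, for a constant $\omega_0$, we have $\|\bS x\|_n\le\omega_0|x|_2$ whenever $x$ is supported on a block or on the last $R$ coordinates.

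If $k\le(N\wedge T)/100$ and $\cC=o(n)$, then Assumptions~\ref{as:re} and \ref{as:design} hold with
\[
\kappa=\frac13,\qquad\nu=\frac1{3(\omega_0+2)},\qquad\omega=\omega_0+2,\qquad\phi=2+\sup_{v\in\cV}\|\bS(v,0)\|_n.
\]
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the set of unit vectors $x=(v,c)$ with $\Omega(v)\le10|v|_2$. By Lemmas~\ref{lem:shell} and \ref{lem:width}, the sets $\mathcal T$ and $\bS\mathcal T/\sqrt n$ have Gaussian width $O(\sqrt{\cC+R})=o(\sqrt n)$. Put $\zeta=0.002$. Applying (F3) to $\{(x,\bS x/\sqrt n):x\in\mathcal T\}$, we find $\mathcal N\subset\mathcal T$ with $\log|\mathcal N|=o(n)$ such that every $x\in\mathcal T$ has an $x'\in\mathcal N$ with $|x-x'|_2\vee\|\bS(x-x')\|_n\le\zeta$. By (F1) and (F2), w.p.a.1 we have $\|\bU x\|_n\le3/2$ and $\|\bU(x-x')\|_n\le2\zeta$ for all such pairs.

For fixed $x$, we have $(\bS+\bU)x=W+G$, where $W$ is nonrandom and $G$ is a standard Gaussian $N\times T$ matrix. Note that $\dist_{3k}(W+G)+\dist_{3k}(W-G)\ge2\dist_{6k}(G)$. By symmetry, for large $n$,
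\[
\E\dist_{3k}(W+G)\ge\E\|G\|_n-\sqrt{6k/n}\,\E\|G\|_\op\ge1-o(1)-2\sqrt{0.06}\ge0.51.
\]
By (F1), $\dist_{3k}(W+G)<0.51-\zeta$ has probability at most $e^{-n\zeta^2/2}$. A union bound over $\mathcal N$ shows that, w.p.a.1,
\begin{equation}\label{eq:net}
\dist_{3k}(\mathbf Hv+\bF c)\ge0.51-4\zeta\ge1/2\qquad\text{for all }(v,c)\in\mathcal T.
\end{equation}

We now pass from $\bF$ to $\hF$. Put $\theta=\|P-P_\bF\|_\op$, take any $c$, and let $\Omega(v)\le10|v|_2$. Write $P_\bF\hF c=\bF c_1$ and $c_2=c_1+B^\top v$. Then
\[
\|\bQ v+\hF c-\mathbf Hv-\bF c_2\|_n\le\theta|c|_2,\qquad(1-\theta)|c|_2\le\|\bF c_1\|_n\le(\omega_0+2)|c_1|_2.
\]
Since $|B^\top v|_2=O(\sqrt s)|v|_2$, we get $\theta|c|_2=o_P(1)|(v,c_2)|_2$ uniformly. By \eqref{eq:net}, w.p.a.1, $\dist_{3k}(\bQ v+\hF c)\ge0.4|(v,c_2)|_2$ for all such $v$ and $c$. This gives $\kappa$, and the case $v=0$ gives $\nu$. The values of $\omega$ and $\phi$ follow from
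\[
\|M\bQ v\|_n\le\|\mathbf Hv\|_n+\theta\|\bF B^\top v\|_n\le\|\bS(v,0)\|_n+(3/2+o_P(1))|v|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fano}
Let $R=0$ and let Assumption~\ref{as:re} hold with $\kappa=1/3$. Suppose that the law $\mathbb P_\delta$ of a statistic satisfies $\mathrm{KL}(\mathbb P_\delta,\mathbb P_0)\le I_0|\delta|_2^2$ for all $(s,m)$-sparse $\delta$. Then $\cC/I_0$ is a lower rate for the estimators based on that statistic.
\end{lemma}
\begin{proof}
For an absolute $c'>0$, the $a$-sparse unit vectors of $\R^{a'}$ contain a $c'$-separated set of log-cardinality at least $c'a\log(ea'/a)$; see \citet{massart2007}, Lemmas~4.7 and 4.10. Apply this with $(a,a')=(m,K)$ to one coordinate from each group, and with $(a,a')=(s,d_{(m)})$ to the $m$ largest groups. The larger of the two sets is a $c'$-separated $\mathcal N\subset\cV$ with $\log|\mathcal N|\ge c'\cC/2$. This diverges because $\cC\ge\log p$.

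Multiply $\mathcal N$ by $t>0$, where $I_0t^2=\frac14\log|\mathcal N|$. By Fano's inequality, every test between the resulting points has maximal error probability at least $3/4-\log2/\log|\mathcal N|$, which exceeds $1/2$ for large $n$. The points are $c't$-separated. Their differences satisfy $\Omega(v)\le2\sqrt2|v|_2$, so their images under $\bQ$ are $c't/3$-separated in $\|\cdot\|_n$. The claim follows by considering minimum-distance tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (i).} Let $T_*=T$ and $N_0=100k$. Lemma~\ref{lem:design} with $\bS=0$ provides a design with the required properties for a panel with $N_0$ units and $T$ periods. Give this panel i.i.d.\ $N(0,\bar\sigma^2)$ errors. Enlarge it to $N$ units by applying $W\mapsto\sqrt{N/N_0}\left(\begin{smallmatrix}W\\0\end{smallmatrix}\right)$ to the outcome, the covariates, and the errors. This map preserves every $\dist_h$, and hence the design assumptions. The new errors have i.i.d.\ columns with $\tr\Sigma=N\bar\sigma^2$. The two panels carry the same information, so the law of $\by$ satisfies
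\[
\mathrm{KL}(\mathbb P_\delta,\mathbb P_0)=\frac{N_0T\|\bQ\delta\|_n^2}{2\bar\sigma^2}\le\frac{450kT}{\bar\sigma^2}|\delta|_2^2.
\]
Lemma~\ref{lem:fano} gives the claim. If $T_*=N<T$, exchange the roles of units and periods.

\medskip
\noindent\emph{Part (ii).} Fix $\ell\in\R^N$ with $|\ell|_2^2=N$ and orthogonal $h_1,\dots,h_p\in\R^T$ with $|h_j|_2^2=T$. Let covariate $j$ be $\ell h_j^\top+U_j$, where the $U_j$ are independent standard Gaussian matrices. Here $\|\bS v\|_n=|v|_2$ for all $v$, and $\cC\le2p=o(n)$, so Lemma~\ref{lem:design} applies with $\omega_0=1$. The $T\times p$ matrix with columns $U_j^\top\ell/\sqrt N$ is standard Gaussian. Hence (F2) shows that, w.p.a.1, all $v\in\R^p$ satisfy
\[
\|\bQ v\|_n\le3|v|_2,\qquad|(\bQ v)^\top\ell|_2\ge(N-3\sqrt N)\sqrt T|v|_2\ge\tfrac12N\sqrt T|v|_2,
\]
where $\bQ v$ is viewed as an $N\times T$ matrix. Fix a realization with all of these properties.

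Let the columns of $\bE$ be i.i.d.\ $N(0,\Sigma)$ with $\Sigma=\bar\sigma^2(I_N+\ell\ell^\top)/2$, so that $\tr\Sigma=N\bar\sigma^2$. The statistic $\bQ^\top\by$ is Gaussian. Its mean $\bQ^\top\bQ\delta$ has norm at most $9n|\delta|_2$, and its covariance matrix is at least $(\bar\sigma^2N^2T/8)I_p$. Its law therefore satisfies
\[
\mathrm{KL}(\mathbb P_\delta,\mathbb P_0)\le\frac{4\cdot81n^2}{\bar\sigma^2N^2T}|\delta|_2^2=\frac{324T}{\bar\sigma^2}|\delta|_2^2,
\]
and Lemma~\ref{lem:fano} applies again.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Armstrong et~al.(2022)]{armstrong2022}
T.~B. Armstrong, M.~Weidner, and A.~Zeleneev. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639, 2022.

\bibitem[Babii et~al.(2022)]{babii2022}
A.~Babii, E.~Ghysels, and J.~Striaukas. Machine learning time series regressions with an application to nowcasting. \emph{Journal of Business \& Economic Statistics}, 40:1094--1106, 2022.

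\bibitem[Babii et~al.(2023)]{babii2023}
A.~Babii, R.~T. Ball, E.~Ghysels, and J.~Striaukas. Machine learning panel data regressions with heavy-tailed dependent data: Theory and application. \emph{Journal of Econometrics}, 237:105315, 2023.

\bibitem[Babii et~al.(2026)]{babii2026}
A.~Babii, L.~Barbaglia, E.~Ghysels, and J.~Striaukas. Factor-augmented machine learning panel regressions. arXiv:2607.06368, 2026.

\bibitem[Bellec et~al.(2018)]{bellec2018}
P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. \emph{Annals of Statistics}, 46:3603--3642, 2018.

\bibitem[Belloni et~al.(2023)]{belloni2023}
A.~Belloni, M.~Chen, O.~H. Madrid~Padilla, and Z.~Wang. High-dimensional latent panel quantile regression with an application to asset pricing. \emph{Annals of Statistics}, 51:96--121, 2023.

\bibitem[Beyhum and Gautier(2019)]{beyhum2019}
J.~Beyhum and E.~Gautier. Square-root nuclear norm penalized estimator for panel data models with approximately low-rank unobserved heterogeneity. arXiv:1904.09192, 2019.

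\bibitem[Birman and Solomyak(2003)]{birman2003}
M.~Sh. Birman and M.~Solomyak. Double operator integrals in a Hilbert space. \emph{Integral Equations and Operator Theory}, 47:131--168, 2003.

\bibitem[Cai et~al.(2022)]{cai2022}
T.~T. Cai, A.~R. Zhang, and Y.~Zhou. Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Transactions on Information Theory}, 68:5975--6002, 2022.

\bibitem[Carlen et~al.(2006)]{carlen2006}
E.~Carlen, E.~H. Lieb, and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13:1--18, 2006.

\bibitem[Chen et~al.(2026)]{chenmayu2026}
B.~Chen, Y.~Ma, and Q.~Yu. Semiparametric inference in panel data with interactive and high-dimensional confounding. arXiv:2611.14385, 2026.

\bibitem[Chen(2025)]{chen2025}
K.~Chen. Inference in high-dimensional panel models: Two-way dependence and unobserved heterogeneity. arXiv:2504.18772, 2025.

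\bibitem[Horn and Johnson(2013)]{horn2013}
R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem[Kirszbraun(1934)]{kirszbraun1934}
M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22:77--108, 1934.

\bibitem[Li(1997)]{li1997}
R.-C. Li. Relative perturbation bounds for the unitary polar factor. \emph{BIT Numerical Mathematics}, 37:67--75, 1997.

\bibitem[Li et~al.(2023)]{li2023}
Z.~Li, Y.~Zhang, and J.~Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.

\bibitem[Massart(2007)]{massart2007}
P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem[Molstad(2022)]{molstad2022}
A.~J. Molstad. New insights for the multivariate square-root lasso. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1909.05041.

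\bibitem[Moon and Weidner(2015)]{moon2015}
H.~R. Moon and M.~Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica}, 83:1543--1579, 2015.

\bibitem[Moon and Weidner(2018)]{moon2018}
H.~R. Moon and M.~Weidner. Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987, 2018.

\bibitem[R\"ucker et~al.(2022)]{ruecker2022}
M.~R\"ucker, M.~Vogt, O.~Linton, and C.~Walsh. Estimation and inference in high-dimensional panel data models with interactive fixed effects. arXiv:2206.12152, 2022.

\bibitem[van~de Geer and Stucky(2016)]{vandegeer2016}
S.~van~de Geer and B.~Stucky. $\chi^2$-confidence sets in high-dimensional regression. In \emph{Statistical Analysis for High-Dimensional Data}, pages 279--306. Springer, 2016.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
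\end{thebibliography}

\end{document}
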